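# The Limit of Split Federated Learning with Random Sensing: A Sharp Aggregation Threshold and the Model Learned Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**—In split federated learning (SFL), $M$ clients such as unmanned aerial vehicles (UAVs) train the first layers of a network and average them every $I$ rounds, while a server trains the remaining layers. Existing bounds suggest that a small learning rate $\eta$ removes the cost of infrequent averaging. We show that this fails beyond a sharp threshold, and we determine what SFL learns there. Consider a two-layer linear network with whitened inputs of dimension $d$, sensing probability $q$ and batch size $b$. If $M(I-1)<d/(qb)-1$, SFL stays at the optimum on every polynomial horizon. If the inequality is reversed, then for generic data and initialization SFL reaches the optimum, leaves it after about $\eta^{-2}$ rounds, and settles at an excess loss that does not vanish with $\eta$. We compute this loss exactly. The limiting server-side model minimizes an explicit mixture of the global loss and the loss of clients that are never aggregated, and the aggregated model can retain an arbitrarily small share of the signal. For ReLU networks of any depth, an inequality of the same form forces a departure from every nondegenerate local minimum in polynomial time. In the linear model, a rebalancing step with no communication cost removes the effect.

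**Index Terms**—Split federated learning, client-side aggregation, sensing probability, phase transition, stochastic averaging.

## I. Introduction

UAVs can collect training data that fixed infrastructure cannot reach, but they can rarely train a whole network on board. SFL [2] addresses this by cutting the network in two. The server-side part is shared in every round, whereas the client-side parts are averaged only occasionally, because uploading them is slow.

Hou *et al.* [1] studied SFL for UAVs that sense their targets with a position-dependent probability. They selected the aggregation interval, split point, sensing volume and deployment so as to reach a target accuracy with little delay. Any such design requires knowing how these variables determine the accuracy. In their bound, the interval $I$ enters through terms of order $\eta^2I^2$ or smaller, so a small learning rate appears to make every interval safe.

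Bounds of this kind assume a global smoothness constant, which even a two-layer linear network does not have. Shrinking the client-side weights and enlarging the server-side weights leaves the predictions unchanged while raising the client-side curvature without limit. We show that aggregation drives the model in this direction, and that sensing noise opposes it. When aggregation prevails, the server-side weights grow to order $\eta^{-1/2}$. The clients then take steps of order one in function space, and the server fits their drifted models.

### A. Related Works

Han *et al.* [3] and Lin *et al.* [4] derived convergence bounds for SFL, and [5] treats time-varying split points. Patel *et al.* [6] recently sharpened the rates of local SGD. These results assume global smoothness. For quadratic models, Charles and Konečný [7] identified a surrogate loss of local update methods, whose distortion disappears with the client learning rate.

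Du *et al.* [8] showed that gradient flow conserves the imbalance between adjacent layers. Kunin *et al.* [9] and Ziyin *et al.* [10] studied how finite steps and noise break this law, and our stable regime is driven by the noise-balancing mechanism of [10]. Gu *et al.* [11] described the slow motion of local SGD along minimizers for identically distributed clients. For heterogeneous clients, Lim *et al.* [12] found a term in the short-time modified loss that rewards gradient disagreement. Such expansions require the step size times the curvature to be small, which is false at the limit found here.

The closest results concern representation learning in two-layer linear networks [13]–[16]. Collins *et al.* [15] proved that federated averaging with population gradients recovers a subspace containing all tasks, from an initialization of scale $\eta^{-1/2}$. Yüksel *et al.* [16] showed that first-order ANIL reaches this scale by itself, given infinitely many centered isotropic tasks. The scale is therefore known, as is the view of local updates as a sum of meta-learning steps [17]. In [13]–[16], however, the network can represent every task, so no task direction has to be given up. Here the cut is too narrow for that, and the question is which directions survive. We answer it for finitely many clients, random sensing, finite batches and an initialization independent of $\eta$.

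### B. Contributions

- We prove a sharp threshold in $M$, $I$, $q$ and $b$ for the long-run consistency of SFL on a linear network. Beyond it, we determine the limiting server-side model and excess loss exactly.
- We prove that a condition of the same form destabilizes ReLU networks of arbitrary depth and split point.
- We derive a design constraint, and we show that rebalancing at the server makes it unnecessary in the linear model.

Section II describes the model and Section III states the results. Section IV gives the design consequences, Section V discusses examples and scope, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We write $\langle x_m\rangle=\frac1M\sum_{m=1}^M x_m$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\mathrm{Id}$ is an identity matrix.

### A. Split Federated Learning Model

We use the protocol of [1] with the common sensing probability $q\in(0,1)$ imposed there. In round $t$, the indicator $\alpha_m^t\sim\mathrm{Bernoulli}(q)$ records whether UAV $m$ obtains a batch of $b$ samples. Indicators and batches are independent of each other and across UAVs and rounds. Let $(\mathbf g^t_{c,m},\mathbf g^t_{s,m})$ be the batch gradient at $(\boldsymbol w^t_{c,m},\boldsymbol w^t_s)$. The updates are

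$$\boldsymbol w_{c,m}^{t+1}=\boldsymbol w_{c,m}^{t}-\eta\alpha_m^t\mathbf g_{c,m}^t,\qquad \boldsymbol w_s^{t+1}=\boldsymbol w_s^t-\eta\langle\alpha_m^t\mathbf g_{s,m}^t\rangle. \tag{1}$$

A *period* consists of $I$ rounds, after which every client-side model is replaced by the average. The global model is $\boldsymbol w^t=(\langle\boldsymbol w^t_{c,m}\rangle,\boldsymbol w_s^t)$. The global loss is $\mathcal L=\langle\mathcal L_m\rangle$, with minimum $\mathcal L^*$.

### B. Target Sensing Model

Except in Section III-C, UAV $m$ holds $A_m\in\mathbb R^{k\times d}$ and the server holds $V\in\mathbb R^{n\times k}$, where $1\le k<n$. An input $\xi$ at UAV $m$ has label $W_m\xi$ and loss $\frac12\|VA_m\xi-W_m\xi\|^2$. A batch is a uniformly random family of $b$ orthogonal inputs of norm $\sqrt d$, where $1\le b<d$. Let $P_m^t$ be the projector onto its span, and put

$$h=\eta q,\qquad \nu=\frac d{qb}>1,\qquad X_m^t=\nu\alpha_m^tP_m^t .$$

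Then $\mathbb EX=\mathrm{Id}$ and $X^2=\nu X$. With $Y_m=VA_m$ and $R_m=Y_m-W_m$, Eq. (1) becomes

$$A_m\leftarrow A_m-hg_m,\quad V\leftarrow V-hG,\qquad g_m=V^\top R_mX_m,\quad G=\langle R_mX_mA_m^\top\rangle. \tag{2}$$

Let $\bar W=\langle W_m\rangle$ and $D_m=W_m-\bar W$. The signal and heterogeneity matrices are

$$\Sigma=\bar W\bar W^\top,\qquad \Lambda=\langle D_mD_m^\top\rangle .$$

We write $A=\langle A_m\rangle$, $Z=VA-\bar W$ and $K=hVV^\top$. The nonzero eigenvalues of $K$ are the effective step sizes of the clients. Let $\Pi$ be the projector onto the range of $V$, and let $e=\Pi Z$. Then

$$\mathcal L=\tfrac12\|e\|^2+\tfrac12\operatorname{tr}\Sigma(\mathrm{Id}-\Pi)+\tfrac12\operatorname{tr}\Lambda. \tag{3}$$

### C. Effective Step Size

For $s\in[0,1/\nu]$, define

$$a=1-s,\quad p=1-2s+\nu s^2,\quad S_a=\sum_{\tau=0}^{I-1}a^\tau,\quad S_p=\sum_{\tau=0}^{I-1}p^\tau,\quad z=\frac{p^I-a^{2I}}M,$$

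$$\omega=\frac{1-a^{2I}-z}{s},\quad v=\frac z{s\omega},\quad \mu=\frac{2(S_a-S_p)}s-\frac z{s^2},\quad \psi=\frac2s\big[S_a-(1+v)S_p\big].$$

Since $p-a^2=(\nu-1)s^2$ and $s\omega\ge1-p\ge s$, these functions extend smoothly to $s=0$, and $\omega\ge1$.

We call the system *subcritical* if $M(I-1)<\nu-1$ and *supercritical* if $M(I-1)>\nu-1$. In the supercritical case, Lemma 3 shows that

$$Ms(1+a^I)(S_a-S_p)=p^I-a^{2I} \tag{4}$$

has exactly one root $s_*\in(0,1/\nu)$. Otherwise we set $s_*=0$. Finally, let

$$\varphi=1-\frac{S_a(s_*)}I,\qquad H=\Sigma+\varphi\Lambda. \tag{5}$$

The projectors onto the $k$ leading eigenvectors of $\Sigma$ and $H$ are denoted by $\Pi_\Sigma$ and $\Pi_H$.

## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1.** *The $3n$ rows of $\bar W$, $D_1$ and $D_2$ are linearly independent.*

**Assumption 2.** *The matrices $\Sigma$ and $H$ have simple eigenvalues.*

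**Assumption 3.** *The common initialization does not depend on $\eta$, and the gradient flow of $\mathcal L$ started there converges to a global minimizer.*

If $M\ge3$ and $d\ge3n$, Assumptions 1 and 2 hold for almost every $(W_1,\dots,W_M)$. Assumption 1 gives $\Sigma\succ0$ and $\Lambda\succ0$. Assumption 3 holds at every global minimizer. It also holds almost everywhere, because the gradient flow of a two-layer linear network with squared loss and nonsingular input covariance reaches a global minimizer from almost every initialization [18, Theorem 39].

All limits below are taken as $\eta\to0$ with the other parameters fixed.

### B. Convergence Analysis

The first lemma tracks the imbalance $Q=V^\top V-AA^\top$ across the cut. A subscript $r$ refers to the start of period $r$, and $\tau$ indexes its rounds.

**Lemma 1.** *With $\Gamma_m=\sum_\tau g_m^\tau$, we have $Q_{r+1}-Q_r=h^2\big(J+\sum_\tau G^{\tau\top}G^\tau\big)$, where*

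$$J=\Big\langle\Gamma_m\Gamma_m^\top-\sum_\tau g_m^\tau g_m^{\tau\top}\Big\rangle-\langle\Gamma_m\rangle\langle\Gamma_m\rangle^\top. \tag{6}$$

*Proof.* See Appendix A. ∎

The first term of Eq. (6) correlates the gradients of one UAV in different rounds, so heterogeneity enlarges the server-side weights. The second term contains the sensing noise and has the opposite sign.

A *frozen period* is a period in which $V$ is held fixed, so that $R_m\leftarrow R_m-KR_mX_m$. Its server-side signal is

$$\mathcal D=-\sum_\tau\big\langle R_m^\tau X_m^\tau Y_m^{\tau\top}+Y_m^\tau X_m^\tau R_m^{\tau\top}\big\rangle .$$

**Lemma 2.** *Let $\|K\|_{\rm op}\le1/\nu$, and let $u$ be a unit eigenvector of $K$ with eigenvalue $s>0$. Put $e_u=u^\top Z$ and $\Lambda_u=u^\top\Lambda u$. Let $j_u$ be the scalar obtained from Eq. (6) by replacing $g_m^\tau$ with $u^\top R_m^\tau X_m^\tau$. Over a frozen period,*

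$$\mathbb Ee_u'=a^Ie_u,\qquad \mathbb E\|e_u'\|^2=(1-s\omega)\|e_u\|^2+z\Lambda_u, \tag{7}$$

$$\mathbb Ej_u=(\mu-S_a^2)\|e_u\|^2+\mu\Lambda_u,\qquad \mu+(\mu-S_a^2)v=\psi. \tag{8}$$

*Under repeated frozen periods, $\mathbb E\mathcal D$ tends to a matrix $f(K)$ with $(\mathrm{Id}-\Pi)f(\mathrm{Id}-\Pi)=0$ and*

$$u^\top fu=s\psi(s)\Lambda_u,\qquad (\mathrm{Id}-\Pi)fu=(\mathrm{Id}-\Pi)\big[I\Sigma+(I-S_a(s))\Lambda\big]u. \tag{9}$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *We have $\psi(0)=\frac IM\big(M(I-1)-\nu+1\big)$. In the supercritical case, Eq. (4) has exactly one root $s_*\in(0,1/\nu)$, and $\psi(s)/(s_*-s)$ extends to a positive continuous function on $[0,1/\nu]$. Moreover,*

$$\max\Big\{0,1-\frac\nu I\Big\}<\varphi<1-\frac1I,\qquad \varphi\le\frac{I-1}2\big(M(I-1)-\nu+1\big). \tag{10}$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *Under Assumptions 1–3, there are $\gamma,\kappa>0$ such that the following hold with probability tending to one.*

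*(a) $\mathcal L(\boldsymbol w^t)-\mathcal L^*\le\eta^{1/4}$ for $\eta^{-3/2}\le t\le\gamma\eta^{-2}\log(1/\eta)$.*

*(b) In the subcritical case, this bound persists up to any fixed power of $1/\eta$.*

*(c) In the supercritical case, the last period $r_1$ in (a) has $\sigma_{\min}(V)\ge h^{-2\kappa}$, $\|K\|=o(1)$ and $\|Z\|=O(1)$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *Under Assumptions 1–3, in the supercritical case there is $r_2=O(h^{-2}\log(1/h))$ such that $\|K_{r_2}-s_*\Pi_{r_2}\|\to0$ in probability.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $\delta\in(0,1/10)$ and let $\mathcal T=[\eta^{-2-\delta},\eta^{-1/\delta}]$.*

*(i) If $M(I-1)<d/(qb)-1$, then $\max_{t\in\mathcal T}\mathcal L(\boldsymbol w^t)\to\mathcal L^*$ in probability.*

*(ii) If $M(I-1)>d/(qb)-1$, then with probability tending to one,*

$$\big\|\eta q\,V^tV^{t\top}-s_*\Pi_H\big\|\le\eta^{1-\delta}\quad\text{for all }t\in\mathcal T. \tag{11}$$

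*In this case the average of $\mathcal L(\boldsymbol w^t)-\mathcal L^*$ over the aggregation rounds in $\mathcal T$ converges in probability to*

$$\tfrac12\operatorname{tr}\Sigma(\Pi_\Sigma-\Pi_H)+\tfrac12v(s_*)\operatorname{tr}\Lambda\Pi_H>0. \tag{12}$$

*Proof.* See Appendix D. ∎

The first term of Eq. (12) is the cost of the wrong subspace. By Eqs. (3) and (11), it is paid in every round of $\mathcal T$, up to $o(1)$. The second term is the fluctuation caused by the effective step $s_*$. Neither depends on $\eta$ or on the initialization.

**Corollary 1.** *In the supercritical case, the limiting range of $V$ is the unique $k$-dimensional subspace that minimizes*

$$(1-\varphi)\min_A\mathcal L(A,V)+\varphi\Big\langle\min_{A_m}\mathcal L_m(A_m,V)\Big\rangle. \tag{13}$$

*Proof.* Up to constants, the first minimum is $-\frac12\operatorname{tr}\Sigma\Pi$ and the averaged minimum is $-\frac12\operatorname{tr}(\Sigma+\Lambda)\Pi$. Their mixture is $-\frac12\operatorname{tr}H\Pi$. ∎

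Thus $\varphi$ is the weight that the server gives to clients that are never aggregated. By Eq. (10), it starts from zero at the threshold and tends to $1-1/I$ as $\nu\downarrow1$. With nearly noiseless gradients, $I=2$ already gives this objective about half of the weight.

### C. Deep ReLU Networks

Now consider a fully connected ReLU network with $L$ layers, split after layer $L_c<L$ and trained by Eq. (1) with a general loss and data. Multiplying the incoming parameters of a hidden unit by a positive number and dividing its outgoing weights by the same number preserves the predictions. Let $\mathcal G$ be the group of diagonal matrices generated by these rescalings.

**Assumption 4.** *The point $\boldsymbol w^*$ has no zero coordinate, and $\Lambda_i^2:=\langle(\partial_i\mathcal L_m(\boldsymbol w^*))^2\rangle>0$ for every coordinate $i$. On a closed ball around $\boldsymbol w^*$, each $\nabla\mathcal L_m$ is Lipschitz, and the batch gradients are bounded and unbiased with continuous second moments. On this ball, $\mathcal L(\boldsymbol w)>\mathcal L(\boldsymbol w^*)$ unless $\boldsymbol w\in\mathcal G\boldsymbol w^*$.*

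The counterpart of $\nu$ is $\nu_i=\langle\mathbb E\,\mathbf g_{m,i}(\boldsymbol w^*)^2\rangle/(q\Lambda_i^2)$. For $b$ independent samples with average gradient variance $\sigma_i^2$, it equals $\big(1+\sigma_i^2/(b\Lambda_i^2)\big)/q$.

**Theorem 2.** *Let Assumption 4 hold. Suppose that one unit of layer $L_c$ satisfies $M(I-1)>\nu_i-1$ for each of its incoming parameters $i$. For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently small $\eta$, SFL started at $\boldsymbol w^*$ satisfies*

$$\Pr\Big(\max_{t\le\eta^{-2L-1}}\mathcal L(\boldsymbol w^t)\ge\mathcal L(\boldsymbol w^*)+c\Big)\ge1-\varepsilon .$$

*Proof.* See Appendix E. ∎

## IV. Design Constraint and Solution Algorithm

By Theorem 1, apart from the case of equality, a long run of the linear model can be made arbitrarily accurate by lowering $\eta$ if and only if

$$qb\,\big(M(I-1)+1\big)<d. \tag{14}$$

This couples three of the variables optimized in [1]. Larger batches, more UAVs and more reliable sensing all shorten the admissible interval, because they weaken the noise that keeps the two sides balanced.

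The constraint can be removed by function-preserving rebalancing, an idea used in centralized training [22]. After an aggregation, the server computes the thin singular value decomposition $VA=U_1SU_2^\top$. It keeps $V=U_1S^{1/2}$ and broadcasts $A=S^{1/2}U_2^\top$. The broadcast has its usual size.

**Corollary 2.** *Under Assumptions 1–3, suppose that every aggregation after round $\eta^{-3/2}$ is followed by rebalancing. Then the conclusion of Theorem 1(i) holds without Eq. (14).*

*Proof.* See Appendix B. ∎

## V. Examples and Discussions

*Loss of the signal.* Take a supercritical system with $n=2$, $k=1$, $\Sigma=\operatorname{diag}(1,\epsilon)$ and $\Lambda=\operatorname{diag}(\epsilon,2/\varphi)$, where $0<\epsilon<1$. Assumption 1 can be met by supporting the two output rows on disjoint coordinates. The optimum improves on the zero predictor by $1/2$, and SFL first attains this improvement by Lemma 4. Since $H=\operatorname{diag}(1+\varphi\epsilon,2+\epsilon)$, the improvement is at most $\epsilon/2+o(1)$ throughout $\mathcal T$.

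*A ReLU instance.* Let $\xi$ be uniform on $[-1,1]$, with labels $\max(\xi+\frac12,0)+1+c_m$. Suppose that the offsets $c_m$ average to zero and are not all zero. A network with one hidden unit, two biases and squared loss satisfies Assumption 4 at the mean label function. Theorem 2 therefore applies once $M(I-1)$ is large enough.

*Relation to earlier bounds.* Our results do not contradict [1], [3], [4]. By Eq. (11), the client-side curvature approaches $s_*/(\eta q)$, so no smoothness constant independent of $\eta$ holds along the trajectory. Runs of $O(\eta^{-2})$ rounds end before the departure, by Lemma 4(a).

*Scope.* The sharp threshold and the exact limit are proved for the model of Section II-B. For ReLU networks we prove a departure from the minimum, but neither a converse nor a limit. We do not treat the critical case, momentum or weight decay.

## VI. Conclusion

Client-side aggregation changes the balance of weights across the cut, and sensing noise acts against this change. In the linear model, their competition gives the sharp threshold (14). Beyond it, SFL selects its own effective step size and solves problem (13), however small the learning rate. The same mechanism destabilizes deep ReLU networks.

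## Appendix A

*Proof of Lemma 1.* Since $V^\top G=\langle g_mA_m^\top\rangle$, one round changes $V^\top V-\langle A_mA_m^\top\rangle$ by $h^2(G^\top G-\langle g_mg_m^\top\rangle)$. Just before aggregation, $A_m=A_r-h\Gamma_m$. Aggregation therefore lowers $\langle A_mA_m^\top\rangle$ by $h^2(\langle\Gamma_m\Gamma_m^\top\rangle-\langle\Gamma_m\rangle\langle\Gamma_m\rangle^\top)$. Adding these changes proves the lemma. ∎

*Proof of Lemma 2.* The rows $y_m^\tau=u^\top R_m^\tau$ satisfy

$$y_m^0=e_u-u^\top D_m,\qquad y_m^{\tau+1}=y_m^\tau(\mathrm{Id}-sX_m^\tau).$$

They are independent across $m$, with $\mathbb Ey_m^\tau=a^\tau y_m^0$ and $\mathbb E\|y_m^\tau\|^2=p^\tau\|y_m^0\|^2$. Put $N=\langle\|y_m^0\|^2\rangle=\|e_u\|^2+\Lambda_u$. Then $e_u'=\langle y_m^I\rangle$ has mean $a^Ie_u$ and total variance $zN$, which gives Eq. (7).

Since $\sum_\tau y_m^\tau X_m^\tau=(y_m^0-y_m^I)/s$,

$$\mathbb Ej_u=\frac{1-2a^I+p^I}{s^2}N-\nu S_pN-S_a^2\|e_u\|^2-\frac z{s^2}N .$$

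Substituting $1-a^I=sS_a$ and $1-p^I=s(2-\nu s)S_p$ gives the first part of Eq. (8). For the second part, $z(1+v)=v(1-a^{2I})$ yields

$$\mu(1+v)-S_a^2v=\frac2s(S_a-S_p)(1+v)-\frac{2vS_a}s=\psi .$$

The frozen recursion for $e$ is affine, and its linear part contracts in mean square. Its first two moments therefore converge, with $\mathbb Ee_u\to0$ and $\mathbb E\|e_u\|^2\to v\Lambda_u$. The conditional mean of $\mathcal D$ is quadratic in $e$, so $f$ exists. Using $u^\top Y_m^\tau=y_m^\tau+u^\top W_m$, we obtain

$$u^\top fu=-2\sum_\tau\big[p^\tau(1+v)-a^\tau\big]\Lambda_u=s\psi\Lambda_u .$$

For $u'\in\ker K$, we have $u'^\top Y_m=0$ and $u'^\top R_m=-u'^\top W_m$. Hence the kernel block of $f$ vanishes. Also $\mathbb E\,u^\top Y_m^\tau\to u^\top(\bar W+(1-a^\tau)D_m)$, so $u'^\top fu=\sum_\tau u'^\top[\Sigma+(1-a^\tau)\Lambda]u$. ∎

*Proof of Lemma 3.* The definitions give

$$\psi=\frac{2S_a}{s^2\omega}\big[s(1+a^I)(S_a-S_p)-z\big],\qquad Mz=s(1+a^I)(S_a-S_p)+s^2S_p(\nu-S_a).$$

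Thus Eq. (4) is equivalent to $\psi=0$ for $s>0$, and

$$\psi=\frac{2S_aS_p}{M\omega}\Theta,\qquad \Theta=(M-1)(1+a^I)\frac{S_a-S_p}{sS_p}+S_a-\nu .$$

At zero, $\omega=2I$ and $\Theta=M(I-1)-\nu+1$, which gives $\psi(0)$.

Suppose that $\Theta(0)>0$, so that $I\ge2$. Write $p=\exp(-2x)$. Factoring $a-p=s(1-\nu s)$ out of each $a^\tau-p^\tau$ gives

$$\frac{S_a-S_p}{sS_p}=\frac{1-\nu s}{a}\sum_{j=1}^{I-1}a^j\frac{1-p^{I-j}}{1-p^I}=\frac{1-\nu s}{a}\sum_{j=1}^{I-1}\Big(\frac a{\sqrt p}\Big)^j\frac{\sinh((I-j)x)}{\sinh(Ix)} .$$

On $(0,1/\nu)$, both $x$ and $p/a^2=1+(\nu-1)s^2/a^2$ increase with $s$. The ratio of hyperbolic sines decreases in $x$, because $y\coth y$ increases. Every factor is therefore positive and nonincreasing in $s$, and $\Theta'\le S_a'\le-1$. Since $\Theta(1/\nu)=-\nu a^I<0$, there is exactly one root, and it is simple.

At the root, $1<S_a<\min\{I,\nu\}$ and $s_*\le\Theta(0)$. Together with $1-a^\tau\le\tau s$, this gives Eq. (10). ∎

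## Appendix B

In the remaining appendices, $c,C>0$ do not depend on $\eta$, and $\mathbb E_r$ conditions on the start of period $r$. We put $\ell=\log^2(1/h)$, and $\tilde O$ hides powers of $\ell$. All horizons are polynomial in $1/h$.

By Azuma's inequality, a sum of martingale differences with bounds $b_j$ is at most $\ell(\sum b_j^2)^{1/2}$, outside an event of probability smaller than every power of $h$. We discard these events for the polynomially many stopped sums used below.

*1) Bound of the loss.* Let $x=\mathcal L-\mathcal L^*$, and let $\sigma_i$ be the singular values of $\bar W$. Among matrices of rank at most $k$, the function $\frac12\|Y-\bar W\|^2$ has a unique minimizer. Its Hessian on the rank-$k$ manifold there has eigenvalues $1$ and $1\pm\sigma_j/\sigma_i$ with $i\le k<j$, all of which are positive. Hence there is $\delta_1>0$ such that $x\le\delta_1$ implies

$$\sigma_k(VA)\ge c,\qquad cx\le\|\Pi Z\|^2+\|Z\Pi'\|^2\le Cx,$$

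where $\Pi'$ projects onto the row space of $A$. If also $\|V\|,\|A\|\le\rho$, the singular values of both factors are at least $c/\rho$. Therefore $c\rho^{-2}x\le\|\nabla\mathcal L\|^2\le C\rho^2x$.

On bounded sets, a period is a gradient step of size $hI$, plus a martingale difference of order $h$ and an error $O(h^2)$. By Gronwall's inequality, SFL follows the gradient flow for $O(1/h)$ periods. Assumption 3 then gives $r_0=O(1/h)$ at which $x\le\delta_1/2$ and both norms are bounded.

Let $\rho=h^{-\gamma_0}$ for a small $\gamma_0>0$. Stop when $x>\delta_1$ or one of the norms exceeds $\rho$. Until then, Taylor expansion gives

$$x_{r+1}\le(1-ch\rho^{-2})x_r+h\zeta_{r+1}+O(\rho^Ch^2).$$

In this appendix, $\zeta$ denotes any martingale difference of size $O(\rho^C)$. The exponent $C$ does not depend on $\gamma_0$. For small $\gamma_0$, unrolling yields

$$x_r\le\tfrac12\delta_1\exp\big(-ch\rho^{-2}(r-r_0)\big)+h^{1/3}. \tag{15}$$

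Thus only the norms can cause stopping. Within a period the loss changes by $O(\rho^Ch)$, so it remains to control the norms.

*2) Drift of the imbalance.* Evaluate the gradients in Lemma 1 at the start of the period, at a cost of $O(\rho^Ch)$. We have $\langle R_mR_m^\top\rangle=\Lambda+ZZ^\top$. Up to terms quadratic in $\nabla\mathcal L$, the two parts of $J$ then have means $I(I-1)V^\top\Lambda V$ and $\frac IM(\nu-1)V^\top\Lambda V$. It follows that

$$Q_{r+1}-Q_r=h^2\big[\psi(0)V^\top\Lambda V+A\Xi A^\top+\zeta_{r+1}+O(\rho^C(x_r+h))\big], \tag{16}$$

where $\Xi=\frac IM\langle\mathbb E(X-\mathrm{Id})R_m^\top R_m(X-\mathrm{Id})\rangle$ is bounded.

We claim that $\Xi\succeq c\,\mathrm{Id}$. Suppose that $y^\top(X-\mathrm{Id})y'=0$ almost surely. The event $\alpha=0$ gives $y^\top y'=0$, and then $y^\top Py'=0$ for every rank-$b$ projector $P$. These projectors span the symmetric matrices, so $y=0$ or $y'=0$. The claim follows from compactness and $\langle\|R_m\|^2\rangle\ge\operatorname{tr}\Lambda$.

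Since $VA$ is bounded and

$$\|Q\|^2=\|V^\top V\|^2+\|AA^\top\|^2-2\|VA\|^2,$$

we have $\|V\|^2+\|A\|^2\le C(1+\|Q\|)$. By Eq. (15), the last two terms of Eq. (16) contribute $o(1)$ over at most $\ell h^{-2}$ periods. Gronwall's inequality gives $\|Q_r\|\le C\exp(Ch^2r)$. For small $\gamma$, there is thus no stopping before $r_1$, which proves (a).

*3) Subcritical case.* Here $\psi(0)<0$. The mixed terms in the following trace contain $V$ and $A$ only through $VA$, so

$$\operatorname{tr}Q\big(\psi(0)V^\top\Lambda V+A\Xi A^\top\big)\le-c\|V^\top V\|^2-c\|AA^\top\|^2+C .$$

Consequently,

$$\|Q_{r+1}\|^2\le(1-ch^2)\|Q_r\|^2+h^2\big[C+\zeta_{r+1}+O(\rho^C(x_r+h))\big].$$

Unrolling shows that $Q_r=O(1)$ on every polynomial horizon, which proves (b).

*4) Supercritical case.* Both leading terms of Eq. (16) are positive semidefinite, so $AA^\top\preceq V^\top V+C\,\mathrm{Id}$ up to $r_1$. Then $\|AA^\top\|^2\le\|VA\|^2+C\|A\|^2$. Hence $A$ is bounded, and $V^\top V\succeq c\,\mathrm{Id}$. Since also $V^\top V\succeq Q$,

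$$\lambda_{\min}(Q_r)\ge-C+ch^2\sum_{r_0\le j<r}\max\{1,\lambda_{\min}(Q_j)\}.$$

It follows that $\sigma_{\min}(V_r)^2\ge c\exp(ch^2r)-C$. At $r_1$ this exceeds $h^{-4\kappa}$ for some $\kappa>0$, while $\|K\|\le h\rho^2$. This proves (c). ∎

*Proof of Corollary 2.* Rebalancing preserves $x$ and bounds both norms by a constant whenever $x\le\delta_1$. Hence Eq. (15) holds without stopping on every polynomial horizon. ∎

## Appendix C

After $r_1$, the eigenvalues of $K$ may differ by powers of $h$, so the estimates must be uniform over these scales. Write $\sigma=\sigma_{\min}(V)$. Call a period *regular* if it starts with

$$\sigma\ge h^{-\kappa},\qquad \|K\|_{\rm op}\le1/\nu,\qquad \|Z\|\le\ell^2 .$$

We stop at the first irregular period after $r_1$. Note that $s_{\min}:=h\sigma^2\le1$ in a regular period.

*1) Comparison with a frozen period.* One round of Eq. (2) gives exactly

$$Y_m'=Y_m-KR_mX_m-hGA_m',\qquad K'=K-h^2(GV^\top+VG^\top)+h^3GG^\top,$$

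where $GV^\top=\langle R_mX_mY_m^\top\rangle$. By induction over the $I$ rounds, $Y_m=\tilde O(1)$, while $A_m$ and $G$ are $\tilde O(1/\sigma)$. Coupling with the frozen period that uses the same samples gives

$$R_m^\tau=R_m^{\tau,\rm frozen}+\tilde O(h/\sigma^2),\qquad K_{r+1}-K_r=h^2\mathcal D+\tilde O(h^3/\sigma^2). \tag{17}$$

*2) Bound of $Z$.* For $s'\in(0,1/\nu]$, let $\Phi_j(s')=\langle\prod_\tau(\mathrm{Id}-s'X_m^\tau)\rangle$, using the samples of period $j$. Then $\|\Phi_j\|_{\rm op}\le1$. As in Eq. (7), $\mathbb E\|y\Phi_j\|^2\le(1-s')\|y\|^2$ for every row $y$.

Consider all $s'\in h^2\mathbb N\cap(0,1/\nu]$ and all products of $T(s')=\lceil\ell/s'\rceil$ consecutive matrices $\Phi_j(s')$. By Markov's inequality and a union bound, they all have norm at most $h$, outside an event smaller than every power of $h$. We discard that event.

Let $r$ precede the stopping time, and let $u$ be a unit eigenvector of $K_r$ with eigenvalue $s\ge h^{1-2\kappa}$. Choose a grid point $s'\in[s-h^2,s]$. For $\max\{r_1,r-T(s')\}\le j<r$, Eq. (17) gives $u^\top K_j=s'u^\top+\tilde O(h^2/s)$. Both $h^2/s$ and $h/\sigma_j^2$ are at most $h^{4\kappa}s$. Since $\langle D_m\rangle=0$, we obtain the pathwise estimate

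$$u^\top Z_{j+1}=u^\top Z_j\Phi_j(s')+O(s).$$

Unroll it over this window. The initial term is at most $h\ell^2$ for a full window, and it is $O(1)$ if the window starts at $r_1$. Thus $\|u^\top Z_r\|=O(\ell)$. On $\ker K_r$ we have $u^\top Z_r=-u^\top\bar W$. Hence $\|Z_r\|=O(\ell)$. One period increases $\|Z\|$ by at most $O(1)$, so the condition on $Z$ never causes stopping.

*3) Corrected Lyapunov functions.* Let $B=hV^\top V$, with eigenvalues $s_i$, and let $u_i$ be the corresponding left singular vectors of $V$. Put $\varrho=h^{4\kappa}$, so that $h/\sigma^2\le\sigma^{-4}\le\varrho$. Lemma 1 and Eq. (17) give

$$hQ=B^{1/2}\big(\mathrm{Id}+\tilde O(\varrho)\big)B^{1/2},\qquad h(Q_{r+1}-Q_r)=h^2B^{1/2}\big(\hat J+\tilde O(\varrho)\big)B^{1/2}. \tag{18}$$

Here $\hat J=\tilde O(1)$ has diagonal entries $j_{u_i}$ in the eigenbasis of $B$.

We use two test functions, each with a weight $w$:

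$$g_1(s)=\frac{(s-s_*)^2}s,\quad w=\frac1{s_{\min}};\qquad\qquad g_2(s)=(s-s_*)_+^4,\quad w=1 .$$

For either choice of $g$, let $\beta(s)=g'(s)(\mu-S_a^2)/\omega$ for $s>0$, and $\beta(0)=0$. Define

$$\Psi=\operatorname{tr}g(hQ)+h^2\operatorname{tr}\big(Z^\top\beta(K)Z\big)+h^{3\kappa}.$$

The middle term is $\tilde O(\varrho)$. Also $\operatorname{tr}g(hQ)=\operatorname{tr}g(B)+\tilde O(\varrho w)$ and $w\le C(1+\operatorname{tr}g(B))$. Therefore

$$\Psi=(1+o(1))\big(\operatorname{tr}g(B)+h^{3\kappa}\big)>0,$$

up to and including the stopping time.

By Eq. (18), the first term of $\Psi$ changes over a period by

$$h^2\sum_ig'(s_i)s_ij_{u_i}+\tilde O(h^2\varrho w).$$

For $g_1$ this follows from the resolvent identity for $(hQ)^{-1}$. For $g_2$ it follows from Taylor's formula.

For the middle term, we use $\|\beta(K')-\beta(K)\|\le\operatorname{Lip}(\beta)\|K'-K\|$, with the Lipschitz constant taken on the union of the two spectra. For $g_1$, we have $|\beta|\le Cs_{\min}^{-2}$ and $\operatorname{Lip}(\beta)\le Cs_{\min}^{-3}$ there. By Eq. (17), replacing the period with a frozen one costs

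$$\tilde O\big(h^3\sigma^{-2}s_{\min}^{-2}+h^4s_{\min}^{-3}\big)=\tilde O(h^2\varrho w).$$

The final bound also holds for $g_2$, since $\beta$ is then bounded and Lipschitz.

Now take expectations using Eqs. (7) and (8). The terms in $\|e_{u_i}\|^2$ cancel by the choice of $\beta$, which leaves

$$\mathbb E_r\Psi_{r+1}-\Psi_r=h^2\sum_ig'(s_i)s_i\psi(s_i)\Lambda_{u_i}+\tilde O(h^2\varrho w). \tag{19}$$

*4) Convergence of the spectrum.* By Lemma 3, the sum in Eq. (19) is nonpositive for $g_2$ and at most $-c\operatorname{tr}g_1(B)$ for $g_1$. Thus

$$\mathbb E_r\Psi^{(1)}_{r+1}\le(1-ch^2)\Psi^{(1)}_r+O(h^{2+3\kappa}),\qquad \mathbb E_r\Psi^{(2)}_{r+1}\le\Psi^{(2)}_r+O(h^{2+3\kappa}).$$

Let $r_2=r_1+\lceil C_1h^{-2}\log(1/h)\rceil$. At $r_1$, we have $\Psi^{(1)}=O(h^{-1+4\kappa})$ and $\Psi^{(2)}=O(h^{3\kappa})$. Stopping requires $\Psi^{(1)}\ge ch^{-1+2\kappa}$ or $\Psi^{(2)}\ge c$. By the maximal inequality for nonnegative supermartingales, stopping by $r_2$ has probability $o(1)$.

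For large $C_1$, the first recursion also gives $\mathbb E[\Psi^{(1)}_{r_2};\text{no stopping}]=O(h^{3\kappa})$. Hence every $s_i$ tends to $s_*$ in probability. ∎

## Appendix D

Part (i) of Theorem 1 is Lemma 4(b). For part (ii), we work after $r_2$ in the set $\mathcal N$ of rank-$k$ positive semidefinite matrices with $\|K-s_*\Pi\|\le\delta_0$, for a small constant $\delta_0$. In $\mathcal N$, $\sigma^2$ has order $1/h$, and Step 2 of Appendix C keeps all periods regular. We use the Poisson-equation method of averaging [19], and an escape argument in the spirit of Pemantle [20].

*1) The averaged flow.* By Lemma 2, $f$ is tangent to the rank-$k$ manifold. Along $\dot K=f(K)$, Eq. (9) and Lemma 3 give

$$\tfrac d{dt}\|K-s_*\Pi\|^2=2\sum_i(s_i-s_*)s_i\psi(s_i)\Lambda_{u_i}\le-c\|K-s_*\Pi\|^2. \tag{20}$$

Put $\Omega=(\mathrm{Id}-\Pi)H\Pi$. On the invariant set $K=s_*\Pi$, the flow is Oja's subspace flow [21], namely $\dot\Pi=\frac I{s_*}(\Omega+\Omega^\top)$. In general, $(\mathrm{Id}-\Pi)\dot\Pi=(\mathrm{Id}-\Pi)fK^+$, where $K^+$ is the pseudoinverse. Therefore

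$$\tfrac d{dt}\operatorname{tr}H\Pi=\tfrac{2I}{s_*}\|\Omega\|^2+O\big(\|\Omega\|\,\|K-s_*\Pi\|\big).$$

Let $\mathcal E$ be the finite set of equilibria $s_*\Pi^\circ$, where $\Pi^\circ$ projects onto $k$ eigenvectors of $H$. In the eigenbasis of $H$,

$$2\|\Omega\|^2=\sum_{i,j}(\lambda_i-\lambda_j)^2\Pi_{ij}^2,\qquad \Pi_{ii}(1-\Pi_{ii})=\sum_{j\ne i}\Pi_{ij}^2 .$$

By Assumption 2, $\|\Omega\|\ge c\operatorname{dist}(s_*\Pi,\mathcal E)$. For large $C_2$, the function $\mathcal V=C_2\|K-s_*\Pi\|^2-\operatorname{tr}H\Pi$ therefore satisfies

$$\dot{\mathcal V}\le-c\operatorname{dist}(K,\mathcal E)^2,\qquad \|\nabla\mathcal V\|\le C\operatorname{dist}(K,\mathcal E). \tag{21}$$

Its unique minimizer is $s_*\Pi_H$, and it grows quadratically away from that point.

*2) Averaging.* Let $\hat f(K,e)$ be the conditional mean of $\mathcal D$. For the frozen chain $e_0=e,e_1,\dots$, define

$$\chi(K,e)=\sum_{j\ge0}\big(\mathbb E\hat f(K,e_j)-f(K)\big).$$

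The transition operator preserves polynomials of degree at most two. By mean-square contraction, its spectral radius modulo constants is below one, uniformly on $\mathcal N$. Thus $f$ is smooth, and $\chi$ is a polynomial of degree at most two in $e$ with coefficients smooth in $K$. By Eq. (17), $\tilde K_r=K_r+h^2\chi(K_r,e_r)$ satisfies

$$\tilde K_{r+1}=\tilde K_r+h^2f(K_r)+h^2\mathcal M_{r+1}+\tilde O(h^4). \tag{22}$$

Here $\mathcal M_{r+1}=\tilde O(1)$ is $\mathcal D+\chi(K_r,e^{\rm frozen}_{r+1})$ minus its conditional mean.

Divide time into windows of $\lfloor h^{-2}\rfloor$ periods. By the inequalities of Azuma and Gronwall, in every window $K_r$ stays within $\tilde O(h)$ of the flow started at the beginning of that window. By Eq. (20), it never leaves $\mathcal N$.

*3) Reduction to escape from saddles.* Put $\theta=\delta/5$, $\rho_1=h^{1-\theta}$ and $\rho_2=h^{1-2\theta}$. Let $\mathcal V_j$ and $d_j$ be the value of $\mathcal V$ and the distance to $\mathcal E$ at the start of window $j$. Over one window, the flow changes the distance to an equilibrium by a bounded factor. By Eq. (21),

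$$d_j\ge\rho_1\quad\Longrightarrow\quad\mathcal V_{j+1}\le\mathcal V_j-cd_j^2. \tag{23}$$

Say that a window *visits* $K^\circ\in\mathcal E$ if it starts within $\rho_1$ of $K^\circ$. The distance from $\mathcal V_j$ to the finite set $\mathcal V(\mathcal E)$ is at most $Cd_j^2$. A window without a visit thus lowers $\mathcal V$ by a constant fraction of this distance, and by at least $c\rho_1^2$. Hence at most $O(\log(1/h))$ consecutive windows contain no visit.

After a visit to $K^\circ$, every later window satisfies

$$\mathcal V_j\le\mathcal V(K^\circ)+C\rho_1^2. \tag{24}$$

Indeed, $\mathcal V_j$ can increase only during a visit. By induction and the finiteness of $\mathcal E$, the equilibrium visited is no higher than $K^\circ$, and the window ends within $O(\rho_1)$ of it. For $K^\circ=s_*\Pi_H$, Eq. (24) keeps all later iterates within $O(\rho_1)$ of $K^\circ$.

Now let $K^\circ\ne s_*\Pi_H$. Suppose that after the visit, the distance from $K^\circ$ first exceeds $\rho_2$ in window $j$. Then $d_j\ge c\rho_2$, so Eqs. (23) and (24) give $\mathcal V_{j+1}\le\mathcal V(K^\circ)-c\rho_2^2$. The next visit is therefore to a strictly lower equilibrium.

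We show below that each such exit takes $O(h^{-2-4\theta})$ periods in expectation, with the process also stopped at any irregular period. There are at most $|\mathcal E|$ exits and $4\theta<\delta$. Markov's inequality then proves Eq. (11).

*4) An unstable coordinate.* Let $K^\circ=s_*\Pi^\circ\ne s_*\Pi_H$. There are unit eigenvectors $u\in\operatorname{range}\Pi^\circ$ and $u'\in\ker\Pi^\circ$ of $H$ with $\lambda_{u'}>\lambda_u$. Put $\lambda=I(\lambda_{u'}-\lambda_u)/s_*>0$.

Linearize the flow at $K^\circ$. For a tangent vector $U$, let $U_\parallel=\Pi^\circ U\Pi^\circ$. By Eq. (20), $\dot U_\parallel=\mathcal BU_\parallel$ for a stable linear map $\mathcal B$. Linearizing Oja's flow gives

$$\tfrac d{dt}\,u'^\top Uu=\lambda\,u'^\top Uu+l(U_\parallel)$$

for some linear form $l$. Hence $u'^\top Uu+l((\lambda-\mathcal B)^{-1}U_\parallel)$ grows at the exact rate $\lambda$. We write this form as $\operatorname{tr}FU$, where

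$$F=\tfrac12(uu'^\top+u'u^\top)+F_0,\qquad F_0=F_0^\top=\Pi^\circ F_0\Pi^\circ .$$

Let $y_r=\operatorname{tr}F(\tilde K_r-K^\circ)$ and $\zeta=\operatorname{tr}F\mathcal M_{r+1}$. Before the exit, Eq. (22) gives $y_{r+1}=(1+\lambda h^2)y_r+h^2\zeta+O(h^2\rho_2^2)$. Since $h^2\rho_2^3=o(h^4)$,

$$\mathbb E_ry_{r+1}^2\ge y_r^2+h^4\,\mathbb E_r\zeta^2-o(h^4). \tag{25}$$

*5) Sensing excites this coordinate.* For $m=1,2$, consider the event that the only successful sensing in the period is by UAV $m$ in the last round. Each event has probability $q(1-q)^{MI-1}>0$. At $K^\circ$, and for the same batch projector $P$, the two values of $\zeta$ differ by

$$\Delta(P,e)=\frac{2\nu}M\operatorname{tr}F(D_1-D_2)P(\Pi^\circ\bar W+e)^\top+\chi_F(e^{(1)})-\chi_F(e^{(2)}),$$

where $\chi_F=\operatorname{tr}F\chi(K^\circ,\cdot)$ and $e^{(m)}=e-\frac{\nu s_*}M(e-\Pi^\circ D_m)P$. The difference $e^{(1)}-e^{(2)}$ does not depend on $e$, and $\chi_F$ has degree at most two. Hence $\Delta$ is affine in $e$.

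We claim that $\Delta(\cdot,0)$ is not constant. Let $\mathcal R$ be the $2k$-dimensional span of the rows of $\Pi^\circ D_1$ and $\Pi^\circ D_2$. Take $P=P_0+P_1$, where $P_0$ is a fixed projector within $\mathcal R$, and $P_1$ varies over the projectors within $\mathcal R^\perp$ of a fixed rank between $1$ and $d-2k-1$. Such ranks exist because $1\le b<d$ and $d-2k\ge2$.

The matrices $\Pi^\circ D_mP$, $m=1,2$, are then fixed, so

$$\Delta(P,0)=\text{const}+\frac\nu M\,x_1^\top P_1x_2 .$$

Here $x_1$ and $x_2$ are the components in $\mathcal R^\perp$ of $(D_1-D_2)^\top u'$ and $\bar W^\top u$. Both are nonzero by Assumption 1. Differences of projectors of this rank span the traceless symmetric matrices on $\mathcal R^\perp$, and $x_1x_2^\top+x_2x_1^\top$ is not a multiple of the identity there. This proves the claim.

It follows that $c_0=\mathbb E_P\Delta(P,0)^2>0$. Since $\Delta$ is affine, $\mathbb E_P\Delta(P,\Pi^\circ e)^2\ge c_0+l_0(e)$ for a linear form $l_0$. Passing from $K^\circ$ to $K_r$ costs $\tilde O(\rho_2)$. Thus, for some $c_1>0$,

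$$\mathbb E_r\zeta^2\ge c_1\big(c_0+l_0(e_r)\big)-o(1).$$

By Eq. (7), $\mathbb E_re_{r+1}=a(s_*)^Ie_r+o(1)$. Together with Eq. (25), this shows that

$$y_r^2+\frac{c_1h^4\,l_0(e_r)}{1-a(s_*)^I}$$

has drift at least $c_0c_1h^4/2$. It is $O(\rho_2^2)$ up to the exit. Optional stopping bounds the expected exit time by $O(\rho_2^2h^{-4})=O(h^{-2-4\theta})$, as required.

*6) The excess loss.* On $\mathcal T$, Eqs. (7), (11) and (17) give

$$\mathbb E_r\|e_{r+1}\|^2-\|e_r\|^2=-s_*\omega(s_*)\|e_r\|^2+z(s_*)\operatorname{tr}\Lambda\Pi_H+o(1).$$

Sum over the periods in $\mathcal T$ and use $e_r=\tilde O(1)$. The average of $\|e_r\|^2$ tends to $v(s_*)\operatorname{tr}\Lambda\Pi_H$, and Eq. (3) gives Eq. (12). Its first term is nonnegative. Its second term is positive because $\nu>1$ and $\Lambda\succ0$. ∎

## Appendix E

We choose a small $\gamma_0\le1/2$ and then $\delta\ll\gamma_0$, both independent of $\eta$. Let $\mathcal U$ be the union of the images under $\mathcal G$ of the open ball of radius $\delta$ around $\boldsymbol w^*$.

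While the global model is in $\mathcal U$, write it at the start of each period as $D\vartheta$, with $D\in\mathcal G$ and $\|\vartheta-\boldsymbol w^*\|<\delta$. Initially $D=\mathrm{Id}$. Backpropagation satisfies $\mathbf g(D\vartheta)=D^{-1}\mathbf g(\vartheta)$. In the coordinates $\vartheta$, the period is therefore SFL with coordinatewise steps $\gamma_i=\eta/D_i^2$.

Stop when the global model leaves $\mathcal U$, or when a period starts with $\bar\gamma=\max_i\gamma_i>2\gamma_0$. Until then, all local models stay within $O(\gamma_0)$ of $\boldsymbol w^*$ in these coordinates.

*1) Bound of the stopping time.* Every parameter lies on a path of at most $L$ edges from an input or a bias to an output. Along such a path, $\prod D_i=1$. Before stopping, $D_i^2\ge\eta$ for all $i$. Hence $D_i^2\le\eta^{1-L}$ and $\gamma_i\ge\eta^L$.

For the unit in the theorem, let $Q=\|\boldsymbol w_{\rm out}\|^2-\|\boldsymbol w_{\rm in}\|^2$. Its outgoing weights are on the server and its incoming parameters are on the clients. Homogeneity of the ReLU gives $\boldsymbol w_{\rm in}^\top\mathbf g_{\rm in}=\boldsymbol w_{\rm out}^\top\mathbf g_{\rm out}$ for every sample. Repeat the computation of Lemma 1 and drop the nonnegative server-side term. This gives

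$$Q_{r+1}-Q_r\ge\eta\sum_{i\in\rm in}\gamma_iJ_i,$$

where $J_i$ is Eq. (6) formed from the scalars $\alpha_m^\tau\mathbf g^\tau_{m,i}$ in the coordinates $\vartheta$.

Gradients of different UAVs in one round are conditionally independent. For products from different rounds, we condition on the start of the later round. Continuity and $\nabla\mathcal L(\boldsymbol w^*)=0$ then give

$$\mathbb E_rJ_i=Iq^2\Lambda_i^2\Big(I-1-\frac{\nu_i-1}M\Big)+\epsilon_i,$$

where $\epsilon_i\to0$ uniformly as $\gamma_0\to0$. Thus $Q$ has drift at least $c\eta^{L+1}$, while $|Q|\le C\eta^{1-L}$ through the end of the last period. The expected number of periods before stopping is $O(\eta^{-2L})$.

*2) Stopping is caused by an exit.* Suppose that a period starts with $\bar\gamma\in[\gamma_0,2\gamma_0]$, attained at coordinate $i$. Choose $m$ with $|\partial_i\mathcal L_m(\boldsymbol w^*)|\ge\Lambda_i$. With probability $q(1-q)^{M-1}$, only this UAV senses in the first round. Conditionally on this event, the change of $\mathcal L_m$ at the global model is $O(\gamma_0)$ and has mean

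$$-\frac1M\sum_j\gamma_j\big(\partial_j\mathcal L_m(\vartheta)\big)^2+O(\gamma_0^2)\le-c\gamma_0 .$$

Hence $\mathcal L_m$ falls by at least $c\gamma_0/2$ with probability at least $p_0>0$, where $p_0$ does not depend on $\gamma_0$. By invariance, $\mathcal L_m$ varies by only $O(\delta)$ on $\mathcal U$. Since $\delta\ll\gamma_0$, such a fall is an exit from $\mathcal U$.

Because $\boldsymbol w^*$ has no zero coordinate, $\bar\gamma$ changes by a factor $1+O(\gamma_0)$ between consecutive periods. To rise from $\eta$ to above $2\gamma_0$, it must spend at least $c/\gamma_0$ periods in $[\gamma_0,2\gamma_0]$. The probability of doing so without an exit is at most $(1-p_0)^{c/\gamma_0}$, which is below $\varepsilon/2$ for small $\gamma_0$.

By Step 1 and Markov's inequality, an exit therefore occurs within $\eta^{-2L-1}$ rounds with probability at least $1-\varepsilon$. At the exit, the rescaled model lies in the ball of Assumption 4 and outside $\mathcal U$. This compact set contains no point of $\mathcal G\boldsymbol w^*$. On it, $\mathcal L\ge\mathcal L(\boldsymbol w^*)+c$ for a constant $c>0$ independent of $\eta$. ∎
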